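# Global oscillations without noise or delay in sparse inhibitory networks with strong pulses and weak heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shot-noise mean-field theory predicts that a few large inhibitory pulses can sustain a collective rhythm among irregularly firing quadratic integrate-and-fire neurons. The prediction assumes Poissonian inputs, which a deterministic network with fixed connections does not produce. We prove that such a rhythm exists in the deterministic network itself. We consider infinitely many neurons on a random graph of large but fixed in-degree $K$. The pulses are instantaneous, with amplitude $g$ between a power of $\ln K$ and $\sqrt K$. The intrinsic periods have a small spread $\sigma$, of order $g^{-1/2}$ up to logarithms, and the initial potentials are independent and drawn from a specified class of laws. We show that the population rate obeys a closed scalar equation, with an error that is small uniformly in time. Up to a small explicit margin, the asynchronous regime loses stability when $g\sigma^2$ falls below $2\ln K/(\ln^2K+4\pi^2)$. In a narrow window past this threshold, small perturbations with a sufficient first harmonic settle into an oscillation that lasts forever. Its amplitude follows a square-root law and its period is close to that of a free neuron. Each neuron fires about once in $K/\ln K$ cycles, and its spike train becomes Poissonian as $K\to\infty$.

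## I. Introduction

Inhibitory populations in the brain can oscillate coherently although each cell has few partners and skips most cycles [1]. How connectivity and heterogeneity limit such rhythms is a long-standing question [2,3]. The standard theory replaces the recurrent input by Gaussian noise and obtains oscillations from a synaptic delay [4]. For quadratic integrate-and-fire (QIF) neurons, simulations show that no delay is needed [5].

Goldobin, Ageeva, di Volo, Tixidre and Torcini [6], extending [7], kept the pulses discrete (see also [8]). For strong pulses they found global oscillations (GOs) at low in-degree, which the Gaussian approximation misses and which disappear when the in-degree is raised. They named the mechanism *cluster activation*: one spike aligns its targets, and those that receive no further pulse fire together a free period later. Their evidence consists of network simulations and a numerical bifurcation analysis of a Poisson-driven neuron.

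The network itself contains no noise, and its spike trains have memory. A superposition of such trains is not a Poisson process [9]. At fixed in-degree, the exact large-size limit is a self-consistency condition on the law of an entire spike train; see [10–12] for this type of description. The distinction matters here. As we shall see, cluster activation is neutral at leading order, so even weak correlations could decide whether the rhythm survives.

The closest rigorous results concern stochastic neurons. A Hopf bifurcation is established in [13] for a globally coupled model with random firing, and Poissonian inputs are justified in [14] for networks made of randomly interacting replicas. Without delay, the inhibitory leaky model with constant Gaussian noise always relaxes to equilibrium [15]. For superlinear neurons, [16] observes delay-free oscillations numerically and leaves their theory open. We know of no earlier proof that a deterministic spiking network of bounded in-degree sustains a global rhythm with irregular firing.

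We give one for large fixed in-degree, strong pulses and weakly heterogeneous neurons, near the onset of the oscillation. Theorem 1 derives a closed equation for the firing rate, valid for all times. Theorem 2 locates the transition and determines the amplitude and frequency of the rhythm.

The proof treats a kicked QIF neuron as a Schrödinger equation with point impurities, as in Frisch and Lloyd [17]. Averaging over the frozen drive, in the manner of Wegner [18], turns the firing intensity into a spectral density. This density forgets the distant past and is negligible unless the input has recently had a long gap. Two spikes need two gaps, and this bounds the correlations uniformly in time.

Section II defines the model and states the results. Section III derives the macroscopic equation and carries out its linear and weakly non-linear analysis. Section IV treats single-neuron statistics, and Section V discusses the results. Two technical proofs are in the appendices.

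## II. Model and Methods

### A. The network model

Each of $N$ neurons chooses $K$ distinct pre-synaptic neurons, uniformly and independently of the other choices. The graph then stays fixed, and

$$\dot v_i=v_i^2+I_i-g\sum_{j\to i}\sum_n\delta\big(t-t_j^{(n)}\big).\tag{1}$$

A neuron spikes when $v_i=+\infty$ and restarts from $-\infty$. This is the model of [6], except that the drives $I_i=\pi^2/T_i^2$ are not identical. We take

$$T_i=1+\epsilon+\sigma\xi_i,\qquad \epsilon=1/g .$$

The $\xi_i$ are independent, with a fixed even, smooth, compactly supported density $\varphi$ of unit variance. The choice of mean period only fixes the time unit. We write $k(x)=\sigma^{-1}\varphi((x-1)/\sigma)$ for the density of $T_i-\epsilon$.

Set $\Lambda=\ln K$ and $D=\sigma^2/(2\epsilon)$. Throughout we assume

$$K\ge K_0,\qquad K^{-1/2}\le\epsilon\le\Lambda^{-B},\qquad \Lambda^{-2}\le D\le1,\tag{2}$$

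where $B$ and then $K_0$ are sufficiently large constants depending only on $\varphi$. The letters $C,c$ denote positive constants that depend on $\varphi$ but not on $B$. We write $\tilde O(x)$ for a quantity bounded by $C\Lambda^Cx$. Thus $\sigma^{\pm1}=\tilde O(\epsilon^{\pm1/2})$ and $\ln(1/\epsilon)=\tilde O(1)$.

For a neuron receiving pulses at the times in a set $S$, the substitution $v=-u'/u$ gives

$$u''=-Iu+g\sum_{s\in S}\delta(t-s)\,u .\tag{3}$$

The spikes are the zeros of $u$. By Sturm comparison they are at least $T$ apart.

### B. Initial conditions and indicators

A *profile* is a non-negative 1-periodic function $r_0$ with mean $\Lambda$ and $\|r_0\|_{C^2}\le\Lambda^2$. It defines independent initial potentials as follows. Let $L=\lceil\Lambda^2\rceil$. For $t<0$ the network is uncoupled, and each synapse carries its own Poisson train of rate $r_0(t)/K$. Every neuron starts from $-\infty$ at time $-4L$. At $t=0$ these trains stop, and the evolution is thereafter the deterministic system (1).

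**Proposition 1.** *Equation (1) has a unique solution on the infinite tree in which each vertex has $K$ pre-synaptic children. The spike train of the root has a continuous intensity $\nu(t)$ on $t\ge0$. As $N\to\infty$, the spike train of a given neuron of the network converges in law to that of the root. For every bounded interval $J\subset(0,\infty)$, the total number of spikes in $J$, divided by $N$, converges in probability to $\int_J\nu$.*

The proof is in Appendix A. Our macroscopic indicator is the input rate

$$r(t)=K\nu(t)\quad(t\ge0),\qquad r(t)=r_0(t)\quad(t<0).$$

The input $S$ of the root is the union of $K$ independent, identically distributed trains of intensity $r/K$. It is independent of the root's own period.

### C. Main results

**Theorem 1 (macroscopic equation).** *Assume (2) and let $r_0$ be any profile. Uniformly in $t\ge0$,*

$$r(t)=K\int k(x)\,r(t-x)\,e^{-\int_{t-x}^tr}\,dx+\epsilon\,r(t)^2+\tilde O(\epsilon^{3/2}),\tag{4}$$

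*with $r(t)\le\Lambda^6$ and $\int_{t-1}^tr=\Lambda+\tilde O(\epsilon^{1/2})$.*

*Moreover, let $K\to\infty$ with any such parameters and profiles, and choose any times $t_K\ge0$. The spike train of the root after $t_K$, measured in units of $K/\Lambda$, converges in law to a Poisson process of unit rate.*

Define

$$D_c=\frac{\Lambda}{\Lambda^2+4\pi^2},\qquad \mu=1-\frac D{D_c},\qquad \delta=\epsilon^{1/100}.$$

The number $\delta$ is the resolution of our estimates. Since $B$ is large, it is much smaller than the fixed powers of $1/\Lambda$ that appear below.

**Theorem 2 (onset of global oscillations).** *Assume (2) and $d:=\|r_0-\Lambda\|_{C^2}\le\Lambda^{-7}$.*

*(a) If $\mu\le-\delta$, then $\limsup_{t\to\infty}|r(t)-\Lambda|\le\delta^3$.*

*(b) If $\mu\ge\delta$, there is an integer $m$ such that $r_0=\Lambda+\delta^3\cos2\pi mt$ leads to $|r(t)-\Lambda|\ge c\mu/\Lambda$ at some time $t>0$.*

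*(c) Suppose that $\delta\le\mu\le\Lambda^{-14}$ and that the first Fourier coefficient of $r_0$ has modulus at least $\delta+\Lambda^4d^2$. Then, for all sufficiently large $t$,*

$$r(t)=\Lambda+4\pi\sqrt{\tfrac{3\mu}7}\,\Big[\cos\big(2\pi t+\phi(t)\big)+O(\Lambda^{-1})\Big],\qquad \dot\phi=6\pi\epsilon\,\big(1+O(\Lambda^{-1})\big).\tag{5}$$

In Theorem 2 the in-degree stays fixed while first $N$ and then $t$ tend to infinity. For every $K\ge K_0$, part (c) covers a set of parameters and profiles with non-empty interior.

## III. Mean-field description

### A. Response of a single neuron

Put $M=\Lambda^6$ and $\ell=1-1/M$. A *void* is an open time interval of length $\ell$ without input pulses. An interval is *blocked* if it contains no void.

For a real solution of (3), let $\Omega=\pi/T$. Define the *age* $x\in[0,T)$ by $u'/u=\Omega\cot\Omega x$, and the amplitude by $R^2=u^2+u'^2/\Omega^2$. Between pulses the age grows at unit speed and $R$ is constant. Let

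$$H(h)=\frac{\epsilon^2}{(\epsilon+h)^2}.$$

**Lemma 1.** *Let $|T-1|\le1/(4M)$ and $0<h\le\ell$. Suppose that the age just after time $s$ is at most $2\epsilon$ and that no pulse arrives in $(s,s+h)$. Then $u$ has no zero in $(s,s+h]$, and*

$$|u(s+h)|\ge e^h|u(s)|,\qquad \max_{[s,s+h]}|u|\le CM|u(s+h)|.$$

*A pulse at $s+h$ leaves an age $x\le2\epsilon$, and*

$$x=\epsilon+\tilde O\Big(\frac{\epsilon^2}{\epsilon+h}\Big),\qquad \frac{R^2_{\rm before}}{R^2_{\rm after}}\le\min\{1,\,CM^2H(h)\}.$$

*Proof.* Just before $s+h$ the age lies in $[h,\,T-1/(2M)]$. This gives the absence of zeros, the bound on $\max|u|$, and $-2M\le y\le1/h$ for $y=u'/u$ at that time. If $u(s)\neq0$, then

$$u(s+h)/u(s)\ge\cos\Omega h+\frac{g}{3\Omega}\sin\Omega h\ge1-Ch^2+cgh/M\ge e^h .$$

The pulse replaces $y$ by $y+g$. The new age is therefore $1/(y+g)+O(\epsilon^3)$, and the ratio of squared amplitudes is

$$\frac{\Omega^2+y^2}{\Omega^2+(y+g)^2}\le 1.\tag{6}$$

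This ratio is at most $CM^2\epsilon^2$ if $|y|\le2M$, and at most $2H(h)$ otherwise. ∎

By induction over the pulses, a neuron that starts from $-\infty$ cannot fire before a void has occurred. Equation (3) is invariant under time reversal, so the lemma also applies backward in time.

Let $p$ be the density of $I$. For a given input $S$, let $(E_n,\psi_n)$ be the eigenvalues and normalized Dirichlet eigenfunctions on $[a,t]$ of $-d^2/ds^2+g\sum_{s'\in S}\delta(s-s')$.

**Lemma 2.** *A neuron started from $-\infty$ at time $a$ has, after averaging over $I$, the firing intensity*

$$F_t^a(S)=\sum_np(E_n)\,\psi_n'(t)^2\le C/\sigma .\tag{7}$$

*If $[a',a'+L]\subset[a,t]$ is blocked, then $|F^a_t-F^{a'}_t|\le K^{-5}$.*

The proof is in Appendix B. We write $F_t=F_t^{-4L}$, so that $\nu(t)=\mathbb E F_t(S)$. If $[t-L,t]$ is blocked, Lemma 1 gives $F_t^{t-L}=0$. Hence

$$F_t\le K^{-5}\quad\text{whenever }[t-L,t]\text{ is blocked}.\tag{8}$$

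### B. Correlations of the spike trains

Let $t_*$ be the first time $t\ge0$ at which $r(t)\ge M$ or $|\int_{t-1}^tr-\Lambda|\ge1$. We show in Section III D that $t_*=\infty$. Let $\Pi$ be a Poisson process of intensity $r$.

**Lemma 3.** *Fix $n$, on which the constants may depend. Let $0\le t\le t_*$, and let $\mathcal W\subset(-\infty,t]$ be covered by $nL$ unit intervals. Let $\Phi\in[0,1]$ be a function of the pulses in $\mathcal W$ that vanishes unless a given set $V\subset\mathcal W$ is free of pulses. Then*

$$|\mathbb E\Phi(S)-\mathbb E\Phi(\Pi)|\le\tilde O(K^{-1})\,e^{-\int_Vr}.\tag{9}$$

*For both $S$ and $\Pi$, the probability that $\mathcal W$ contains two disjoint voids is $\tilde O(K^{-2})$.*

*Proof.* Let $X$ be one pre-synaptic train, restricted to $(-\infty,t]$. Let $\chi(t)$ be the supremum, over unit intervals $J,J'$, of the expected number of ordered pairs of distinct points of $X$ in $J\times J'$. Suppose first that $\chi(t)\le K^{-3/2}$, and put $\theta=CL^2(\chi(t)+M^2K^{-2})$.

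On $\mathcal W$, the law of $X$ is within $\theta$, in total variation, of the law with intensity $r/K$ and at most one point. The same holds for a Poisson train of that intensity. Restrict the laws of $X$ and of the Poisson train to configurations avoiding $V$. They still differ by at most $2\theta$, and each has mass at most $e^{-\int_Vr/K}(1+C\theta)$. Replacing the $K$ trains one at a time gives

$$|\mathbb E\Phi(S)-\mathbb E\Phi(\Pi)|\le CK\theta\,e^{-\int_Vr},\tag{10}$$

where $K\theta$ is bounded.

Every void contains a *grid interval* $(j/M,\ j/M+1-2/M)$ with $j\in\mathbb Z$. On a grid interval $\int r\ge\Lambda-3$. A union bound over pairs of disjoint grid intervals, together with (10), bounds the probability of two disjoint voids by $\tilde O(K^{-2})$.

We now improve the assumption on $\chi$. Consider spikes $0<s<s'\le t$ of the root in two given unit intervals. Each interval holds at most two spikes. By (8), the pairs for which $[s-L,s]$ or $[s'-L,s']$ is blocked have expected number $O(K^{-5})$. For any other pair there is a void in $[s-L,s]$. There is a second one in $[\max(s,s'-L),s']$, because a void always separates two spikes. These pairs therefore have expected number $\tilde O(K^{-2})$.

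At positive times $X$ has the law of the root's train. Pairs involving a negative time contribute $O(M^2K^{-2})$, by independence. Thus $\chi(t)\le K^{-3/2}$ implies $\chi(t)=\tilde O(K^{-2})$.

Finally, $\chi(0)\le M^2K^{-2}$, and $\chi$ is continuous by the bound (7). Hence $\chi=\tilde O(K^{-2})$ up to $t_*$, and (10) gives (9). ∎

### C. Derivation of the macroscopic equation

Fix $0\le t\le t_*$. Let $\mathcal G$ be the event that $[t-L,t]$ contains a void and $[t-3L,t]$ does not contain two disjoint voids. On $\mathcal G$, all voids in $[t-3L,t]$ lie in one gap $(a,b)$ of the input. Here $a\ge t-L-2$ is a pulse, $b$ is the next pulse or $t$, and $b-a<2\ell$. In particular $[t-3L,t-2L]$ is blocked.

Put $F=F_t^{t-3L}$. By Lemma 2, (8) and the bound on two voids, replacing $F_t$ by $F1_{\mathcal G}$ changes its mean by $\tilde O(K^{-2}/\sigma)$. Split $\mathcal G$ according to the first empty grid interval in $[t-L,t]$, and apply (9) to each part. Since $1/K\le\epsilon^2$, we obtain

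$$r(t)=K\,\mathbb E\big[(F1_{\mathcal G})(\Pi)\big]+\tilde O(\epsilon^{3/2}).\tag{11}$$

**The eigenvalue of the gap.** We evaluate $F$ on $\mathcal G$. Let $|T-1|\le1/(4M)$. Let $x_-$ be the age just after $a$ of the solution that vanishes at $t-3L$. Let $x_+$ be the age at $b$ of the time-reversed solution that vanishes at $t$, with $x_+=0$ if $b=t$. Lemma 1 gives $x_\pm\le2\epsilon$. Since $b-a+4\epsilon<2T$, the number $\pi^2/T^2$ is a Dirichlet eigenvalue exactly when

$$T=b-a+x_-+x_+ .\tag{12}$$

Its eigenfunction is a sine arch of some amplitude $R_0$ on $(a,b)$. By Lemma 1 it is $O(M\epsilon R_0)$ elsewhere. Normalization gives $R_0^2=(2/T)(1+\tilde O(\epsilon^2))$.

Two such eigenfunctions cannot be orthogonal, so (12) has at most one solution. By continuity it has one when $|b-a-1|\le C\sigma$. For other gap lengths $F=0$. Using $p(\pi^2/T^2)=k(T-\epsilon)T^3/(2\pi^2)$ in (7), we find

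$$F=k(b-a+x_-+x_+-\epsilon)\,\frac{R(t)^2}{R_0^2}\,\big(1+\tilde O(\epsilon^2)\big).$$

Recall that $k\le C/\sigma$ and $|k'|\le C/\sigma^2$. For $|b-a-1|\le C\sigma$ there are three cases.

1. If $b=t$, and $h$ is the gap preceding $a$, then Lemma 1 gives
$$F=k(t-a)+\tilde O\Big(\frac{\epsilon^2}{\sigma^2(\epsilon+h)}\Big).$$

2. If $b=t-h$ is the last pulse, then (6) with $y=1/h+O(M)$ gives $R(t)^2/R_0^2=H(h)(1+\tilde O(\epsilon+h))$. Hence
$$F=k(b-a)H(h)+\tilde O\Big(\frac{\epsilon H(h)}{\sigma^2}+\frac{\epsilon^2}{\sigma(\epsilon+h)}\Big).$$

3. If $[b,t)$ contains at least two pulses, the last two at $t-h_1$ and $t-h_1-h_2$, then $F=\tilde O(H(h_1)H(h_2)/\sigma)$ by Lemma 1.

**Averaging.** We average over $\Pi$ with the Mecke formula [19], integrating each marked pulse against $r\le M$. Given $b$, the point $a$ ranges over a length $C\sigma$, and $(a,b)$ is empty with probability at most $C/K$. Also $\int_0^1H\le\epsilon$ and $\int_0^1\epsilon^2(\epsilon+h)^{-1}dh=\tilde O(\epsilon^2)$. Case 3 and all the error terms therefore contribute $\tilde O(\epsilon^2/\sigma)=\tilde O(\epsilon^{3/2})$ to (11).

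In the two main terms we may drop the restriction to $\mathcal G$, again by the bound on two voids. Let $Q(t)$ denote the first term on the right of (4). Then

$$r(t)=Q(t)+\int_0^\ell H(h)\,r(t-h)\,e^{-\int_{t-h}^tr}\,Q(t-h)\,dh+\tilde O(\epsilon^{3/2}).\tag{13}$$

Introduce

$$U(t)=\exp\int_0^tr,\qquad w=U'=rU,\qquad\text{so that}\qquad Q=K\,(k*w)/U .$$

This shows that $Q=\tilde O(1)$ and $Q'=\tilde O(1/\sigma)$. Thus (13) gives $r=Q+\tilde O(\epsilon)$ on $[0,t]$. The same holds at negative times. There $w(s)=Kw(s-1)$, and Taylor's formula gives

$$|w-Kk*w|\le C\epsilon MU,\qquad |U-Kk*U|\le C\epsilon MU.\tag{14}$$

The factor multiplying $H(h)$ in (13) is therefore $r(t)^2+\tilde O(\epsilon+h/\sigma)$. Since $\int_0^\ell H=\epsilon+O(\epsilon^2)$ and $\int_0^\ell hH=\tilde O(\epsilon^2)$, Eq. (4) follows for $0\le t\le t_*$. In particular $r(0)=r_0(0)+\tilde O(\epsilon)$, so $t_*>0$.

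### D. Validity at all times

Equation (4) reads $w=Kk*w+\epsilon rw+\tilde O(\epsilon^{3/2})U$. We use this identity, its integral from $0$ to $t$, the bound $\int_{-\infty}^tU\le CU(t)$, and (14). For all $t\le t_*$ they give

$$w\le(1+2\epsilon M)Kk*w+C\epsilon MU,\qquad U=(1+O(\epsilon M))\,Kk*U .\tag{15}$$

The second relation implies $U(t)=KU(t-1)(1+O(M\sigma))$, that is, $\int_{t-1}^tr=\Lambda+\tilde O(\epsilon^{1/2})$. Iterating (15) $n=\lfloor1/(\epsilon M)\rfloor$ times yields

$$r(t)\le C\,\frac{k^{*n}*w(t)}{k^{*n}*U(t)}+C .$$

Let $s=\sigma\sqrt n$, so that $c\Lambda^{-4}\le s\le C\Lambda^{-3}$. Richter's local limit theorem [20] applies to i.i.d. variables with a bounded density and exponential moments. It states that the density of their standardized sum is asymptotic to the Gaussian density, uniformly on any range of size $o(n^{1/6})$. Hence, for $|x|\le\Lambda s$, the density $k^{*n}(n+x)$ is within a factor 2 of the centred Gaussian density of variance $s^2$.

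We have $U(t-n-x)\le K^{2|x|+2}U(t-n)$ and $w\le MU$. By Hoeffding's inequality, the range $|x|>\Lambda s$ contributes at most $e^{-c\Lambda^2}U(t-n)$ to the numerator. The denominator is at least $U(t-n)/2$.

On $|x|\le\Lambda s$ we integrate $w=U'$ by parts against the Gaussian. Its logarithmic derivative is at most $\Lambda/s$ in modulus, and the boundary terms are again at most $e^{-c\Lambda^2}U(t-n)$. We conclude that $r\le C\Lambda/s\le C\Lambda^5$.

Neither condition defining $t_*$ can thus be met, and $t_*=\infty$. This proves the first part of Theorem 1.

### E. Slow evolution of the Fourier modes

From now on $d\le\Lambda^{-7}$ and $\omega=2\pi$. Let $t_1$ be the first time at which $|r-\Lambda|\ge1$. For a real function $z(s)=\sum_{n\ne0}z_ne^{i\omega ns}$, put $\|z\|=\sum|n||z_n|$. The slow time is $\tau=\epsilon(t-1)$.

**Lemma 4.** *We have $t_1>1$. For $1\le t\le t_1$ there is a real trigonometric polynomial $z(\tau,s)$, with modes $0<|n|\le n_*=\epsilon^{-1/8}$, such that the following holds while $\|z\|\le1/2$:*

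$$r(s)=\Lambda+\frac{z_s}{1+z}+O(\delta^5)\qquad(t-1\le s\le t),\tag{16}$$

$$\frac{dz_n}{d\tau}=\lambda_nz_n+\frac{q_n}{\Lambda+i\omega n}-\frac{q_0}{\Lambda}z_n+e_n,\qquad\|e\|\le\delta^5.\tag{17}$$

*Here $q_n$ are the Fourier coefficients of $z_s^2/(1+z)$, and*

$$\lambda_n=D\big[(\Lambda+i\omega n)^2-\Lambda^2\big]+\frac{i\omega n\Lambda}{\Lambda+i\omega n}.$$

*Up to $O(d^2+\delta^5)$ in norm, $z(0)$ is the projection on these modes of a primitive of $r_0-\Lambda$.*

*Proof.* Put $Z=e^{-\Lambda t}U$ and $W=rZ/\Lambda=Z+Z'/\Lambda$. With $k_\Lambda(x)=k(x)e^{\Lambda(1-x)}$, Eq. (4) becomes

$$W=k_\Lambda*W+\epsilon\Lambda W^2/Z+\tilde O(\epsilon^{3/2})W\qquad(0\le t\le t_1).\tag{18}$$

*Step 1: $W$ is nearly periodic and nearly Lipschitz.* Let $\kappa$ be $k_\Lambda$ normalized to unit mass. By (14) and (18), $W=\kappa*W+f$ on $(-\infty,t_1]$, with $f=\tilde O(\epsilon)W$.

Since $|r-\Lambda|\le1$, the values of $W$ on any interval of length 2 are comparable. The relation $W=(1+\tilde O(\epsilon))\kappa*W$ extends this to intervals of length $3m$, where $m=\lfloor\Lambda^{-C}/\epsilon\rfloor$ for a suitable $C$. Iterating,

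$$W=f+\sum_{j=1}^{m-1}\kappa^{*j}*f+\kappa^{*m}*W.\tag{19}$$

The Fisher information $\int\kappa'^2/\kappa$ is at most $C/\sigma^2$, because $\kappa'^2\le2\|\kappa''\|_\infty\kappa$. By Stam's inequality [21], that of $\kappa^{*j}$ is at most $C/(j\sigma^2)$. The Cauchy–Schwarz inequality, and a splitting of the convolution into two factors, give

$$\|(\kappa^{*j})'\|_1\le\frac C{\sigma\sqrt j},\qquad\|(\kappa^{*j})''\|_1\le\frac C{\sigma^2j}.$$

The mean of $\kappa$ is $1+O(\Lambda\sigma^2)$. Taylor's formula then gives $\|\kappa^{*(j+1)}-\kappa^{*j}(\cdot-1)\|_1=\tilde O(1/j)$ for $j\le m$. Inserting these bounds in (19), we obtain

$$W(t)-W(t-1)=\tilde O(\epsilon)W(t),\qquad (W-f)'(t)=\tilde O(1)W(t).\tag{20}$$

The first estimate shows that $W$, and hence $Z$ and $r$, stay within $\tilde O(\epsilon)$ of their initial periodic functions up to time 1. So $t_1>1$.

By (20), on $[t-3,t]$ the function $W$ is within $\tilde O(\epsilon)W(t)$ of a 1-periodic function $W^t$ with Lipschitz constant $\tilde O(1)W(t)$. Let $\mathcal J=\Lambda(\Lambda+\partial_s)^{-1}$. Since $Z(s)=\Lambda\int_0^\infty e^{-\Lambda x}W(s-x)\,dx$ and $e^{-\Lambda}\le\epsilon^2$, we also have $Z=\mathcal JW^t+\tilde O(\epsilon)W(t)$ on $[t-1,t]$.

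*Step 2: projection.* Define

$$b_n(t)=\int_{t-1}^tW(s)e^{-i\omega ns}ds,\qquad c_n(t)=\int_{t-1}^tb_n,\qquad Y=\sum_{|n|\le n_*}c_n(t)e^{i\omega ns}.$$

Then $\dot c_n=b_n(t)-b_n(t-1)$, and $\dot b_n=\tilde O(\epsilon)W$ by (20). The Fourier partial sums of a Lipschitz function converge uniformly at rate $\ln n_*/n_*$. Therefore $Y=W^t+\tilde O(\epsilon^{1/8})W(t)$.

Integrate (18) against $e^{-i\omega ns}$ over $[t-1,t]$. Since $\varphi$ is even, for $|n|\le n_*$ the convolution term gives

$$\int k_\Lambda(x)e^{-i\omega nx}b_n(t-x)\,dx=b_n(t-1)+\epsilon D(\Lambda+i\omega n)^2c_n(t)+\tilde O(\epsilon^{3/2})W .$$

In the non-linear term we replace $W^2/Z$ by $Y^2/\mathcal JY$. By Parseval's identity and the Cauchy–Schwarz inequality, the resulting errors sum over $|n|\le n_*$ to $\tilde O(\epsilon^{1/8}n_*^{1/2})W$. Hence

$$\frac{dc_n}{d\tau}=D(\Lambda+i\omega n)^2c_n+\Lambda\Big(\frac{Y^2}{\mathcal JY}\Big)_n+\tilde e_n,\qquad\sum_{|n|\le n_*}|\tilde e_n|=\tilde O(\epsilon^{1/16})\,c_0 .$$

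Define $z$ by $\mathcal JY=c_0(1+z)$. Then

$$\Lambda\frac{Y^2}{\mathcal JY}=\Lambda Y+c_0z_s+\frac{c_0}{\Lambda}\,\frac{z_s^2}{1+z}.$$

Differentiating $z_n=\Lambda c_n/[(\Lambda+i\omega n)c_0]$ gives (17), because $\tilde O(\epsilon^{1/16})\le\delta^5$. Equation (16) follows from $r=\Lambda W/Z$. The value of $z(0)$ follows by expanding the initial function $Z=\exp\int_0^s(r_0-\Lambda)$. ∎

The non-linear part of (17) is analytic in $z$ and has norm at most $C\|z\|^2$. By (16), $t_1$ is not reached while $\|z\|$ is small. Below, a dot denotes $d/d\tau$, and derivatives of norms are one-sided.

### F. Linear stability of the asynchronous regime

The growth rates are

$$\operatorname{Re}\lambda_n=\omega^2n^2\Big(\frac{\Lambda}{\Lambda^2+\omega^2n^2}-D\Big).\tag{21}$$

As $D$ decreases, the first mode to become unstable is $n=1$, with rate $\gamma=\operatorname{Re}\lambda_1=\omega^2D_c\mu$.

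*Proof of Theorem 2(a) for $\mu\le-\Lambda^{-4}$.* Every $\operatorname{Re}\lambda_n$ is at most $-\Lambda^{-5}$, so

$$\tfrac{d}{d\tau}\|z\|\le-\Lambda^{-5}\|z\|+C\|z\|^2+\delta^5 .$$

Initially $\|z\|\le C\Lambda^{-7}$. This bound persists, and $\limsup\|z\|\le2\Lambda^5\delta^5$. Equation (16) gives the claim. ∎

*Proof of Theorem 2(b).* Choose $m\ge1$ to maximize $\operatorname{Re}\lambda_m$, and call the maximum $\gamma_*$. Then $\gamma_*\ge\gamma\ge\mu/\Lambda$. By (21), $m\le\Lambda^{3/2}$, so $d=\tilde O(\delta^3)$.

Let $z^{\rm lin}$ solve the linear part of (17), starting from the mean-zero primitive of $r_0-\Lambda$. Its norm is $X=\omega^{-1}\delta^3e^{\gamma_*\tau}$. While $\|z\|\le2X$, Duhamel's formula gives

$$\|z-z^{\rm lin}\|\le CX\big(X/\gamma_*+\delta^2+\delta^2/\gamma_*\big).$$

The right side stays below $X/4$ until $X=c\mu/\Lambda$. At that time, by (16), the $m$-th Fourier coefficient of $r$ on $[t-1,t]$ has modulus at least $X$. ∎

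### G. Weakly non-linear analysis

Let $|\mu|\le\Lambda^{-4}$. By (21), $\operatorname{Re}\lambda_n\le-\Lambda^{-3}$ for $|n|\ge2$. As in the usual derivation of a Hopf amplitude equation [6,22], we separate the second harmonic:

$$z=\big(Ae^{i\omega s}+\beta A^2e^{2i\omega s}+{\rm c.c.}\big)+z^\perp,\qquad\beta=-\frac{\omega^2}{(\Lambda+2i\omega)(2\lambda_1-\lambda_2)}.$$

Here $A=z_1$. We put $y=\|z^\perp\|$. A direct computation gives

$$2\lambda_1-\lambda_2=\frac{6i\omega^3\Lambda}{(\Lambda^2+\omega^2)(\Lambda+2i\omega)}-2\omega^2D_c\mu,\qquad\beta=\frac{i(\Lambda^2+\omega^2)}{6\omega\Lambda}\big(1+O(\Lambda^{-3})\big).$$

The leading coefficients of $z_s^2/(1+z)$ are

$$q_0=2\omega^2|A|^2,\qquad q_1=\omega^2(4\beta-1)|A|^2A,\qquad q_2=-\omega^2A^2 .$$

The choice of $\beta$ removes the term in $A^2$ from the equation for $z^\perp$. For $|A|,y\le\Lambda^{-4}$, Eq. (17) therefore gives

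$$\dot A=\lambda_1A+C_3|A|^2A+O\big(\Lambda^2|A|^4+|A|y+y^2+\delta^5\big),\tag{22}$$

$$\dot y\le-\tfrac12\Lambda^{-3}y+C\big(\Lambda|A|^3+\delta^5\big).\tag{23}$$

The cubic coefficient is

$$C_3=\frac{\omega^2(4\beta-1)}{\Lambda+i\omega}-\frac{2\omega^2}{\Lambda},\qquad\operatorname{Re}C_3=-\frac{7\omega^2}{3\Lambda}\big(1+O(\Lambda^{-2})\big).$$

Its real part is negative, so the transition is super-critical. It remains to control the errors for all times.

By (22), $\big|\frac{d}{d\tau}\Lambda^4|A|^3\big|\le C(|A|^3+\Lambda^{-8}y+\Lambda^{-4}\delta^5)$. Together with (23), this shows that for a large constant $C_1$ the positive part of $y-C_1(\Lambda^4|A|^3+\Lambda^3\delta^5)$ decays at rate at least $\Lambda^{-3}/4$. Thus

$$y\le\bar y+C_1\big(\Lambda^4|A|^3+\Lambda^3\delta^5\big),\qquad\bar y=y(0)\,e^{-\tau/(4\Lambda^3)}.\tag{24}$$

While $|A|\le\Lambda^{-6}$, substitution in (22) gives

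$$\frac{d|A|}{d\tau}=\gamma|A|-\frac{7\omega^2}{3\Lambda}\big(1+O(\Lambda^{-1})\big)|A|^3+O\big(\delta^5+\bar y|A|+\bar y^2\big).\tag{25}$$

Assume now that $-\Lambda^{-4}\le\mu\le\Lambda^{-14}$. Initially $|A|,y\le C(d+\delta^5)$. Consequently

$$\int_0^\infty\bar y\,d\tau=O(\Lambda^{-4}),\qquad\int_0^\infty\bar y^2d\tau=O(\Lambda^3d^2+\delta^5).$$

By (25), $|A|\le C\Lambda^{-7}$ up to the time $\tau_1=\Lambda^5$. After $\tau_1$ we have $\bar y\le\delta^5$, and the right side of (25) is negative for $\Lambda^{-7}\le|A|\le\Lambda^{-6}$. Hence $|A|$ and $y$ remain $O(\Lambda^{-7})$ forever, and $t_1=\infty$.

*End of the proof of Theorem 2(a).* If $-\Lambda^{-4}\le\mu\le-\delta$, then (25) gives $\limsup|A|\le C\delta^5/|\gamma|\le C\Lambda\delta^4$. Equations (24) and (16) give the claim. ∎

*Proof of Theorem 2(c).* By hypothesis and Lemma 4, $|A(0)|\ge c(\delta+\Lambda^4d^2)$. Up to $\tau_1$, the terms of (25) proportional to $|A|$ change it by a factor $1+O(\Lambda^{-4})$. The other terms change it by $O(\Lambda^3d^2+\Lambda^5\delta^5)$. So $|A(\tau_1)|\ge c\delta$.

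Let $A_*=\sqrt{3\mu/7}$. After $\tau_1$, the right side of (25) is strictly positive for $\delta^2\le|A|\le A_*(1-C/\Lambda)$. It is strictly negative for $A_*(1+C/\Lambda)\le|A|\le\Lambda^{-6}$. In both ranges it is bounded away from zero. After a finite time we therefore have, permanently,

$$|A|=A_*\big(1+O(\Lambda^{-1})\big).$$

Equations (16) and (24) now give $r(t)-\Lambda=2\operatorname{Re}(i\omega Ae^{i\omega t})+O(A_*/\Lambda)$. This is (5) with $\phi=\arg A+\pi/2$. By (22), $d\phi/d\tau=\operatorname{Im}\lambda_1+O(\Lambda^{-1})=3\omega+O(\Lambda^{-1})$, which gives the stated drift in the original time. ∎

## IV. Irregular firing of the single neurons

We prove the last assertion of Theorem 1. Let $h=\Lambda^{-7}$. Let $\mathcal E_j$ be the event that the root receives a pulse in $((j-1)h,jh]$ and none in $(jh,\,jh+1+h]$. Since $T<1+h$, the root fires in the latter interval. These empty intervals are disjoint for distinct events that occur, so distinct events produce distinct spikes.

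By Section III D, under $\Pi$ and uniformly in $j$,

$$\mathbb P(\mathcal E_j)=\frac{1+o(1)}K\int_{(j-1)h}^{jh}r .$$

Over a time interval of length $\theta K/\Lambda$, these probabilities sum to $\theta+o(1)$.

Fix $n$ and consider $n$-tuples of distinct indices in such an interval. There are $\tilde O(K^n)$ of them. By Lemma 3, passing from $\Pi$ to $S$ changes the joint probability of each tuple by $\tilde O(K^{-n-1})$, which is negligible in the sum.

Under $\Pi$, events more than three time units apart are independent. There are $\tilde O(K^{n-1})$ tuples containing a closer pair, and each has probability $O(K^{-n})$. Hence the factorial moment measures of the rescaled occurrence times converge to those of a unit Poisson process. This implies convergence in law.

The expected number of all spikes in the interval is $\int r/K=\theta+o(1)$. The spikes not accounted for by the events $\mathcal E_j$ thus have expected number $o(1)$. This completes the proof of Theorem 1. ∎

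## V. Summary and Discussion

In the regime (2), the deterministic network follows the closed equation (4) for all times. Just past the threshold $D=D_c$ it sustains a global rhythm while its neurons fire irregularly. In the notation of [6], the ratio of the collective frequency to the free frequency is $R_0=1+O(\epsilon)$. Its ratio to the mean firing rate is $R_G\simeq K/\ln K$.

Equation (4) refines the explanation of cluster activation. Its first term, of the renewal type familiar from [23], describes neurons that are reset by a pulse and fire one period later. For $\sigma=\epsilon=0$, this term reproduces *every* periodic profile of mean $\Lambda$. Resetting by common pulses therefore preserves a modulation but does not amplify it. The amplification comes from the term $\epsilon r^2$. A neuron within a time $1/g$ of its spike has $v\gtrsim g$ and still fires after a pulse, so neurons that fire close together spare one another.

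The theory also shows that additional synapses can destroy the rhythm. Fix $g$ and $\sigma$, and vary $K$ within (2). Up to the resolution $\delta$, the asynchronous regime is unstable for $K<K_c$ and stable for $K>K_c$, where

$$\ln K_c=\frac{1+\sqrt{1-16\pi^2D^2}}{2D}\simeq\frac{2}{g\sigma^2}.$$

This has the same direction as the low in-degree transition of [6], although there $g$ and $I$ are rescaled with $K$ and the neurons are identical.

The results have several limits.

- We have not estimated $K_0$, and the proof does not cover the in-degrees simulated in [6].
- Heterogeneity is essential to Lemma 2, so identical neurons are excluded.
- Permanent oscillation is proved only near the threshold, where its amplitude is small. Further from it we prove instability, Eq. (4) and irregular firing, but we do not identify the attractor.
- Equation (5) does not assert exact periodicity.
- The limit $N\to\infty$ is taken first, and we give no rate for the lifetime of the rhythm in a finite network.

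## Appendix A: The thermodynamic limit

We prove Proposition 1.

*Existence and uniqueness.* Consider any graph of in-degree $K$, and suppose that the solution is known up to $t_0$. Normalize $|u_i|+|u_i'|=1$ just after $t_0$, and let $h=c/(gK)$. Each neuron spikes at most once in $(t_0,t_0+h]$. Given trial spike times $\theta_j\in[t_0,t_0+h]$, solve

$$u_i(t)=u_i^0(t)+g\sum_{j\to i}u_i(\theta_j)\,\frac{\sin\big(\Omega_i(t-\theta_j)_+\big)}{\Omega_i},$$

where $u_i^0$ is the free solution. Let $\theta_i'$ be the zero of $u_i$ in $(t_0,t_0+h]$, or $t_0+h$ if there is none. A trial time equal to $t_0+h$ has no effect in this window.

If $|u_i(t_0)|\ge4h$, there is no zero for any $\theta$. Otherwise $|u_i|\le Ch$, and $u_i'$ has constant sign with $1/2\le|u_i'|\le2$. A change of $\theta$ by $\Delta$ in the supremum norm then changes $u_i$, and hence $\theta_i'$, by at most $CgKh\Delta$. For small $c$ the map $\theta\mapsto\theta'$ is a contraction. Its fixed point continues the solution uniquely to $t_0+h$, and we iterate.

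*Locality.* Fix the periods and initial potentials on the tree. Almost surely no $u_i(0)$ vanishes. Cut the tree at depth $n$, and feed the boundary with arbitrary trains whose spikes are at least $1/2$ apart.

On bounded time intervals, each $u_i$ is bounded and Lipschitz uniformly in $n$. Its zeros are simple and separated, so they converge whenever $u_i$ does. By a diagonal argument, every sequence of such truncations with $n\to\infty$ has a subsequence converging to a solution on the whole tree. By uniqueness, the train of the root converges to that of the tree solution, whatever the boundary trains are.

*Convergence.* In the random graph, the incoming neighbourhoods of depth $n$ of two given neurons are disjoint trees with probability $1-O(K^{2n+2}/N)$. Letting $N\to\infty$ and then $n\to\infty$, their trains converge jointly to two independent copies of the root's train.

By Lemma 2 the root has a bounded intensity, so it almost surely does not spike at an endpoint of $J$. The spike count of a neuron in $J$ is bounded. The mean of the empirical count thus converges to $\int_J\nu$, and its variance tends to zero.

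Finally, $F_t(S)$ is bounded and is continuous in $t$ away from the pulses. A given time is almost surely not a pulse. Hence $\nu(t)=\mathbb EF_t(S)$ is continuous. ∎

## Appendix B: Proof of Lemma 2

By Sturm's oscillation theorem, the number of spikes in $(a,t]$ equals $\#\{n:E_n\le I\}$. The eigenvalues depend on the endpoint through $dE_n/dt=-\psi_n'(t)^2$. Averaging over $I$ and differentiating gives the formula in (7).

For complex $\zeta$, let $u_\zeta$ solve (3) with $I=\zeta$, $u(a)=0$ and $u'(a)=1$. Put $m(\zeta)=-u_\zeta'(t)/u_\zeta(t)$. Integration by parts and Parseval's identity give

$$\int_a^t\frac{|u_\zeta(s)|^2}{|u_\zeta(t)|^2}\,ds=\sum_n\frac{\psi_n'(t)^2}{|E_n-\zeta|^2}=\frac{\operatorname{Im}m(\zeta)}{\operatorname{Im}\zeta},\tag{26}$$

where the last equality is for non-real $\zeta$. At $\zeta=-1$ we have $u'/u\ge1$ throughout, since pulses only increase $u'/u$. Therefore

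$$\sum_n\frac{\psi_n'(t)^2}{(1+E_n)^2}\le\frac12 .\tag{27}$$

The density $p$ has bounded support and $p\le C/\sigma$. This proves the bound in (7).

Now let $\eta=K^{-7}$ and $\zeta=E+i\eta$, with $E$ in the support of $p$. Convolution with the Cauchy kernel of width $\eta$ changes $p(E')$ by at most $C\eta\sigma^{-3}(1+E')^{-2}$ for $E'\ge0$. By (26) and (27),

$$F^a_t=\frac1\pi\int p(E)\operatorname{Im}m(E+i\eta)\,dE+O(K^{-6}),\qquad\operatorname{Im}m(\zeta)\le C/\eta .\tag{28}$$

Let $\tilde u,\tilde m$ be the corresponding quantities for the starting time $a'$. Constancy of the Wronskian gives

$$m-\tilde m=\frac{u_\zeta(a')}{u_\zeta(t)\,\tilde u_\zeta(t)}=\frac{G(\zeta)}{\tilde u_\zeta(t)^2},\qquad G(\zeta)=\sum_n\frac{\psi_n(a')^2}{E_n-\zeta}.$$

Here $G$ is the diagonal Green function at $a'$. The potential is non-negative, so $G(-1)\le1/2$ and $|G(\zeta)|\le C/\eta$. Applying (26) and (28) to $\tilde u$, we obtain

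$$|m-\tilde m|\le C\eta^{-3}\Big(\int_{a'}^t|\tilde u_\zeta|^2\Big)^{-1}.$$

For fixed $s>a'$, the function $\zeta\mapsto\tilde u_\zeta(s)$ is entire of order $1/2$ and has only real zeros. Its Hadamard product shows that $|\tilde u_{E+i\eta}(s)|\ge|\tilde u_E(s)|$.

Comparison with the free solution gives $\tilde u_E(a'+1/2)\ge c$. Since $[a',a'+L]$ is blocked, Lemma 1 gives $\tilde u_E\ge c/M$ at the next pulse. It then gives $\tilde u_E(s)\ge ce^{s-a'}/M$ on $[a'+2,a'+L]$. Hence $\int|\tilde u_\zeta|^2\ge e^L$, and

$$|m-\tilde m|\le CK^{21}e^{-\Lambda^2}\le K^{-6}.$$

Together with (28), this proves the lemma. ∎
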